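\documentclass{siamltex}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{\exists\R}
\newcommand{\OptR}{\mathsf{Opt}\R}
\newcommand{\Compactify}{\textnormal{\textsf{Compactify}}}
\newcommand{\Unconstrain}{\textnormal{\textsf{Unconstrain}}}
\newcommand{\Reduce}{\textnormal{\textsf{Reduce}}}

\title{The Complexity of Reaching the Infimum of a Polynomial over a
Real Algebraic Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a polynomial reaches its
infimum on a real algebraic set. We prove that it is complete, under
many-one reductions, for the class $\OptR$ of problems that a real
machine solves in polynomial time with adaptive calls to an exact
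polynomial optimizer. This holds already for unconstrained sums of
squares of quadratic polynomials. The class contains $\mathsf{P}^{\ER}$
and is contained in $\Sigma_2\R\cap\Pi_2\R$.

We then ask whether such problems reduce to emptiness tests, as they do
in discrete optimization. For $n$ variables and degree $D$, both answers
have certificates of size $2^{O(\sqrt{n\log D})}$ times a polynomial in
the input size, which are checked by three emptiness tests. The square
root is optimal for black-box reductions. To compare the minima of two
sets of at most $2^n$ numbers of $2^n$ bits, accessed only through
existential sentences asserting membership, sentences of size
$2^{\Theta(\sqrt n)}$ are necessary and sufficient, whatever their
number. Whether $\OptR=\mathsf{P}^{\ER}$ remains open.
\end{abstract}

\section{Introduction}

Consider polynomials $f$ and $\F=(f_1,\dots,f_s)$ in
$\Z[X_1,\dots,X_n]$ of degree at most $D$, where $D\ge2$. Write $V$ for
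the set of real zeros of $\F$ and $f^\star=\inf_V f$. The
\emph{attainment problem} asks whether $f(x)=f^\star$ for some $x\in V$.
The answer may be negative when $f^\star$ is finite, as for
$X_1^2+(X_1X_2-1)^2$ on $\R^2$. We identify the complexity class for
which this problem is complete, and we compare the problem with that of
deciding whether $V$ is empty.

\paragraph*{Motivation and prior work}
Quantifier elimination computes $f^\star$ and decides attainment in time
$D^{O(n)}$ times a polynomial in the input size \cite[Chapter 14]{BPR}.
Greuet and Safey El Din gave dedicated algorithms, first without
constraints \cite{GS11} and then under regularity assumptions on $\F$
\cite{GS14}. Jeronimo and Perrucci \cite{JP14} treat arbitrary closed
constraints when the set of minimizers has a compact component. The
algorithm of \cite{GS14} has two stages. It writes down exponentially
many candidate values, and then selects $f^\star$ among them by
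emptiness tests. One may ask whether the first stage can be kept
implicit, that is, whether exact optimization is any harder than testing
emptiness.

In discrete optimization it is not. The optimal value has polynomially
many bits and is found by bisection. Accordingly, questions about exact
optima are complete for $\mathsf{P}^{\mathsf{NP}}$, by theorems of
Papadimitriou \cite{Pap84} and Krentel \cite{Kre88}. Over the reals,
emptiness is governed by the class $\ER$ \cite{SS17}. But two critical
values may agree on exponentially many bits, so bisection takes
exponentially many steps. Moreover the candidates come with no short
binary labels from which one could sample.

Ahmadi and Zhang \cite{AZ20} proved that attainment is strongly
$\mathsf{NP}$-hard for unconstrained quartics, and for a linear
objective under quadratic constraints. By its definition the problem
lies in $\Sigma_2\R$, the second level of the real hierarchy studied in
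\cite{BC09,SS24}. Recent preprints place $\ER$ and $\Sigma_2\R$ in the
counting hierarchy \cite{Mei26,OAI26}. As far as we know, no
completeness theorem was available for attainment, and no existential
definition of an optimal value of subexponential size was known.

\paragraph*{Main results}
Let $\OptR$ be the class of binary languages decided in polynomial time
by a real machine that can ask for the exact infimum of a polynomial
optimization problem. The answers are real numbers, and they may be used
as coefficients in later calls (Definition \ref{def:machine}). Our first
result is a real counterpart of the theorems of Papadimitriou and
Krentel.

\begin{theorem}\label{thm:complete}
The following problems are $\OptR$-complete under polynomial-time
many-one reductions:
\begin{enumerate}
\item the attainment problem;
\item its restriction to $V=\R^n$ and to $f$ given as a sum of squares
of quadratic polynomials;
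\item its restriction to $f$ linear and $\F$ quadratic, with a Jacobian
matrix of rank $s$ everywhere;
\item given two coercive quartics, to decide whether the first has the
smaller minimum;
\item given a linear form and a compact intersection of quadrics, to
decide whether there is exactly one minimizer.
\end{enumerate}
Moreover $\mathsf{P}^{\ER}\subseteq\OptR\subseteq\Sigma_2\R\cap\Pi_2\R$.
\end{theorem}

The restrictions in these problems are promises on the input. The
theorem says that a whole adaptive computation with an exact optimizer
can be replaced by one question: does a given nonlinear least squares
problem have a solution? The regularity assumptions of \cite{GS14} hold
in item 3, so they do not lower the complexity class. Since $\OptR$ is
closed under complement, any instance can be turned in polynomial time
into a quartic that reaches its infimum exactly when the instance does
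not. Attainment lies in neither $\ER$ nor $\forall\R$ unless these
classes coincide, and it is not $\Sigma_2\R$-hard unless
$\Sigma_2\R=\Pi_2\R$.

The other two results measure the distance from $\OptR$ to emptiness
tests. A nonempty set $A\subset[-2^L,2^L]$ has \emph{format} $(N,L)$ if
it has at most $N$ elements, at mutual distances at least $2^{-L}$. For
sets of critical values, both $N$ and $L$ are singly exponential, and
membership is expressed by a short existential formula.

\begin{theorem}\label{thm:upper}
{\rm(a)} If $A$ has format $(N,L)$, then $\min A$ is the only solution
of an existentially quantified conjunction of $2^{O(\sqrt{\log N})}$
conditions of the forms
\[
w\in A,\qquad w-w'\ge2^\ell,\qquad w-w'<2^\ell
\qquad(\ell\in\Z,\ |\ell|\le L+2).
\]
{\rm(b)} For an instance of the attainment problem of size $\tau$, the
correct answer has a certificate of size
$2^{O(\sqrt{n\log D})}\tau^{O(1)}$. Certificates are checked in time
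polynomial in their size and in $\tau$, with at most three emptiness
tests for real algebraic sets.
\end{theorem}

A \emph{test} on a pair $(A,B)$ of finite sets is a sentence
\[
\exists a_1,\dots,a_p\in A\quad\exists b_1,\dots,b_q\in B\quad
\varphi(a,b),
\]
where $\varphi$ is any existential formula over the reals that does not
mention $A$ or $B$. This models an emptiness test in which the systems
defining $A$ and $B$ are copied as black boxes.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that for every large $n$ there is a set of integers
$A$ of format $(2^n,2^n)$ with the following property. For
$A'=A\setminus\{\min A\}$, the pairs $(A,A')$ and $(A',A)$ satisfy the
same tests of size at most $2^{c\sqrt n}$.
\end{theorem}

Hence the size of the tests needed to compare two minima in format
$(2^n,2^n)$ is $2^{\Theta(\sqrt n)}$. The upper bound uses only
differences. The lower bound allows all polynomial operations, any
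number of tests and any running time.

We do not claim that the sets of Theorem \ref{thm:lower} are the
critical values of short polynomials, and we do not decide whether
$\OptR=\mathsf{P}^{\ER}$. Separating these classes would separate
$\mathsf{P}$ from $\mathsf{PSPACE}$. The theorem shows that bounds on
the number, size and separation of the candidate values cannot by
themselves give a polynomial reduction.

\paragraph*{Plan of the paper}
Section \ref{sec:notations} fixes the definitions. Section
\ref{sec:reduction} describes the reduction behind Theorem
\ref{thm:complete}, and Section \ref{sec:correctness} proves it correct.
Theorems \ref{thm:upper} and \ref{thm:lower} are proved in Sections
\ref{sec:upper} and \ref{sec:lower}.

\section{Notations and Basic Definitions}\label{sec:notations}

\subsection{Standard notions}

\paragraph{Formulas}
Terms are built from variables, $0$, $1$, $+$, $-$ and $\times$. Input
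polynomials are given as terms. The size of a formula is the length of
its binary encoding. The classes $\ER$, $\forall\R$, $\Sigma_2\R$ and
$\Pi_2\R$ consist of the languages that reduce in polynomial time to the
truth over $\R$ of sentences with quantifier blocks $\exists$,
$\forall$, $\exists\forall$ and $\forall\exists$ respectively.
``Quadratic'' means of degree at most $2$. A function is
\emph{coercive} if its sublevel sets are bounded. Logarithms are in base
$2$. We use three known facts.

\begin{itemize}
\item[(F1)] From an existential formula $\varphi(y)$ one computes in
polynomial time quadratic integer polynomials $q_1,\dots,q_r$ such that
$\varphi(y)$ is equivalent to $\exists z\ q_1(y,z)=\dots=q_r(y,z)=0$
\cite{BCSS,SS17}.
\item[(F2)] A prenex formula of size $\tau$ with at most two quantifier
blocks is equivalent, over every real closed field, to a quantifier-free
formula whose polynomials have integer coefficients, with degrees and
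bit sizes at most $2^{\tau^{O(1)}}$ \cite[Theorem 14.16]{BPR}.
\item[(F3)] The zero set in $\R^n$ of real polynomials of degree at most
$D$ has at most $(2D)^n$ connected components \cite{Mil64}.
\end{itemize}

\paragraph{Infinitesimals}
Let $K\subset K'$ be real closed fields. An element of $K'$ is
\emph{negligible over $K$} if its absolute value is smaller than every
positive element of $K$. We use the transfer principle in the following
form. If a formula $\Phi(e)$ with parameters in $K$ holds for all small
enough $e>0$ in $K$, then it holds at every positive element of $K'$
that is negligible over $K$.

A \emph{tower} is a sequence $\eps_1,\dots,\eps_k$ in which each
$\eps_i$ is positive and negligible over
$\R\langle\eps_1,\dots,\eps_{i-1}\rangle$, the real closure of the field
generated over $\R$ by its predecessors. See \cite[Chapter 2]{BPR}.

\subsection{Definitions}

\begin{definition}\label{def:machine}
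An \emph{optimization machine} is a Blum--Shub--Smale machine over the
ordered field $\R$ \cite{BCSS}, with no constants other than $0$ and
$1$, and with one more instruction. This instruction reads the real
coefficients of quadratic polynomials $f,\F$ and returns
$f^\star\in[-\infty,+\infty]$, the infinite values being signalled by
flags. Here $f^\star=+\infty$ when $V$ is empty. The class $\OptR$
consists of the binary languages decided by such machines in polynomial
time, the time to write the coefficients included.
\end{definition}

By (F1), the machine can find the infimum of any existentially defined
subset of $\R$, with parameters taken from its registers. It decides
attainment by a second call, on $V\cap\{f=f^\star\}$. It can also find a
minimizer: it minimizes $\|x\|^2$ on that set and then each coordinate
in turn, imposing each optimal value as a new equation.

\begin{definition}\label{def:program}
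A \emph{program} is a list of existential formulas
$\varphi_j(y_1,\dots,y_j)$ for $1\le j\le T$. Its \emph{values} are
\[
t_j=\inf\big(\{1\}\cup\{y\in[0,1]:\varphi_j(t_1,\dots,t_{j-1},y)\}\big).
\]
We only consider programs with $t_T\in\{0,1\}$. The \emph{sign} of the
program is $2t_T-1$.
\end{definition}

\begin{definition}\label{def:normal}
A \emph{normal form} of sign $\sigma\in\{-1,1\}$ consists of quadratic
integer polynomials $q_1,\dots,q_r$ in variables $X$, with real zero set
$Z$, and of two of these variables $u$ and $\beta$, such that
\begin{itemize}
\item $Q=\sum q_i^2$ is coercive, $Z$ is nonempty and $u\ge0$ on $Z$;
\item $\sigma\beta>0$ at every minimizer of $u$ on $Z$.
\end{itemize}
\end{definition}

\subsection{Some useful properties}

The first lemma replaces infinitesimals with numbers obtained by
repeated squaring. The device is classical; see \cite{Koi99,BC09,SS24}.

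\begin{lemma}\label{lem:small}
There is an integer $c_0$ with the following property. Let
$\Phi(e_1,\dots,e_k)$ be a prenex formula with at most two quantifier
blocks and of size at most $\tau$, where $\tau\ge\max(k,2)$. Put
$M=2^{\tau^{c_0}}$. If $\Phi$ holds at a tower, then it holds at the
real point given by $e_i=2^{-M^i}$.
\end{lemma}
\begin{proof}
Let $\Delta=2^{\tau^{O(1)}}$ bound the degrees and bit sizes in (F2). It
suffices to show that each nonzero polynomial given by (F2) has the same
sign at both points. Compare exponents at the last index where they
differ, and let $e^\alpha$ be the monomial of this polynomial with the
least exponent. The sign at the tower is the sign of its coefficient.

Let $e^{\alpha'}$ be another monomial, and let $i$ be the last index
where $\alpha$ and $\alpha'$ differ. At the real point,
$e^{\alpha'-\alpha}\le e_i\prod_{j<i}e_j^{-\Delta}\le2^{-M}$ as soon as
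$M>k\Delta$. If also $2^M>(\Delta+1)^k2^\Delta$, the term in $e^\alpha$
outweighs the sum of the others. Both conditions hold for large $c_0$.
\end{proof}

All these $e_i$ occur in the sequence $1/2,1/4,1/16,\dots$ within
$k\tau^{c_0}$ squarings. We call them the \emph{small numbers} for
$\Phi$. They depend only on a bound on its size.

\begin{lemma}\label{lem:program}
For each language in $\OptR$ there is a polynomial-time map from words
to programs such that a word is in the language if and only if its
program has sign $1$.
\end{lemma}
\begin{proof}
The map $\kappa(r)=\frac12+\frac{r}{2(1+|r|)}$ extends to an increasing
homeomorphism from $[-\infty,+\infty]$ onto $[0,1]$, and its graph over
$\R$ has a fixed quantifier-free definition. On a given input, a
configuration of the machine is a list of polynomially many reals, the
control data being stored as zeros and ones. The program computes the
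image by $\kappa$ of every entry of every configuration, in
chronological order. The entries of the first configuration are
constants.

For each step we first add one formula for the answer of the optimizer.
It says that $y=\kappa(f(x))$ for some real zero $x$ of $\F$, where
$f,\F$ are read from the current configuration. We take a disjunction
over the polynomially many possible layouts of a call. The formula is
existential, and its value is $\kappa(f^\star)$ whenever the step is a
call.

Each entry of the next configuration is a function of the current
configuration and of this value. As in the usual encoding of a
computation by polynomial conditions \cite{BCSS}, the graph of this
function has an existential definition of polynomial size. We add this
definition, transported by $\kappa$. It has a single solution $y$, which
is therefore its value. The last formula says that $y=0$ and that the
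final configuration is rejecting.
\end{proof}

\section{Reduction}\label{sec:reduction}

\subsection{Outline}
The reduction has two main steps. The first turns a program into one
minimization over a compact set. The values $t_j$ need not be reached,
and they depend discontinuously on the earlier values. We therefore
bound and relax each formula, computing early values so accurately that
their errors are invisible to all later relaxations.

The second step removes the constraints by a penalty. The objective then
needs a doubly exponentially small weight, which can only be produced by
equations that are themselves penalized. The minimizers do violate these
equations. However, the only effect is to replace the objective with an
increasing function of it.

\subsection{Subroutines}

\subsubsection*{\Compactify}
This routine takes a program and returns a normal form of the same sign.

By (F1), write $\varphi_j$ as $\exists z_j\ g_j(y_1,\dots,y_j,z_j)=0$,
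where $z_j$ is a block of variables and $g_j$ is a sum of squares of
quadratic polynomials. Let $G_j$ be the nonnegative polynomial
\[
G_j(y_1,\dots,y_j,z_j,\rho)=\rho^4g_j(y_1,\dots,y_j,z_j/\rho).
\]
Take parameters $e=(\rho_T,\eta_T,\dots,\rho_1,\eta_1,w)$, in this
order. Let $S(e)$ be the set of points $(y,z)$ such that, for all $j$,
\begin{equation}\label{eq:stage}
0\le y_j\le1,\qquad\|z_j\|_\infty\le1,\qquad
(1-y_j)\big(\eta_j-G_j(y_1,\dots,y_j,z_j,\rho_j)\big)\ge0.
\end{equation}
Put $u=\sum_jw^jy_j$ and $\beta=2y_T-1$. For $\sigma=\pm1$, let
$\Phi_\sigma(e)$ be the $\forall\exists$ formula which says that
$\sigma\beta>0$ at every minimizer of $u$ on $S(e)$. The routine
proceeds as follows.

\begin{itemize}
\item Define the small numbers $e$ for $\Phi_1$ and $\Phi_{-1}$ by new
variables and squaring equations, and add the conditions
\eqref{eq:stage}.
\item Add a variable and a quadratic equation for each subterm of these
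conditions, of $u$ and of $\beta$. Write each inequality $h\ge0$ as
$h=v^2$ with a new variable $v$.
\item Add a variable $X_0$ and the equation $\sum_iX_i^2=R$. The sum is
over all variables, and the integer $R$ bounds the sum of the squares of
the previous variables on the solution set.
\end{itemize}
The variables of the first item lie in $[-1,1]$, and a term of size
$\tau$ is bounded there by $2^\tau$. So $R$ can be taken of polynomial
bit size.

\subsubsection*{\Unconstrain}
This routine takes a normal form of sign $\sigma$. It returns a coercive
sum of squares of quadratic polynomials $P_0$ such that $\sigma\beta>0$
at every global minimizer of $P_0$.

For $\sigma=\pm1$, let $\Psi_\sigma(e)$ be the prenex form of
\[
\forall X\ \Big[\big(Q(X)\le e\ \wedge\ \forall X'\in Z\ \
u(X)^2\le u(X')^2\big)\ \Longrightarrow\ \sigma\beta(X)>0\Big].
\]
Let $2^{-2^k}$ be the small number for $\Psi_1$ and $\Psi_{-1}$. With
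new variables $\theta_0,\dots,\theta_k$, the routine returns
\[
P_0=Q(X)+C(\theta)+(\theta_ku)^2,\qquad
C(\theta)=(2\theta_0-1)^2+\sum_{i=1}^k(\theta_i-\theta_{i-1}^2)^2.
\]

\subsection{Main reduction}
The routine \Reduce{} applies \Compactify{} and then \Unconstrain{} to a
program. With four new variables, it returns
\[
P=P_0+(Y_1-\beta+Y_2^2)^2+(Y_1Y_3)^2+(Y_3Y_4-1)^2.
\]
All three routines run in polynomial time, and none of them needs to
know the sign of its input.

\section{Proof of correctness}\label{sec:correctness}

\subsection{Correctness of \Compactify}

\begin{proposition}\label{prop:compactify}
On a program of sign $\sigma$, \Compactify{} returns a normal form of
sign $\sigma$.
\end{proposition}
\begin{proof}
The output set $Z$ projects onto $S(e)$, which contains the point with
all $y_j=1$ and $z=0$. The last equation makes $Q$ coercive, and $u\ge0$
on $Z$. By Lemma \ref{lem:small}, it remains to prove $\Phi_\sigma(e)$
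when $e$ is a tower. Put
\[
K_{T+1}=\R,\qquad K_j=K_{j+1}\langle\rho_j,\eta_j\rangle,\qquad
K=K_1\langle w\rangle,
\]
and let $(y,z)$ minimize $u$ on $S(e)$ over $K$. We show by induction on
$j$ that $y_j-t_j$ is negligible over $K_{j+1}$. The case $j=T$ gives
$\sigma\beta>0$.

\paragraph{The relaxed value}
For real $\rho>0$ and $\eta\ge0$, let $\mu(\rho,\eta)$ be the least
element of the compact set
\[
\{1\}\cup\{y\in[0,1]:\exists z\ \ \|z\|_\infty\le1,\
G_j(t_1,\dots,t_{j-1},y,z,\rho)\le\eta\}.
\]
By compactness, $\mu(\rho,\eta)\to\mu(\rho,0)$ as $\eta\to0$. Moreover
$\mu(\rho,0)\to t_j$ as $\rho\to0$, because $\mu(\rho,0)$ is the value
of $\varphi_j$ with witnesses restricted to norm at most $1/\rho$. The
function $\mu$ is semi-algebraic. Transfer the first limit to
$K_{j+1}\langle\rho_j\rangle$ and the second to $K_{j+1}$. This shows
that $\mu(\rho_j,0)-t_j$ and $\mu(\rho_j,2\eta_j)-t_j$ are negligible
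over $K_{j+1}$.

\paragraph{The earlier errors}
Let $m_j$ be the least value of the $j$-th variable allowed by
\eqref{eq:stage}, given the coordinates $y_1,\dots,y_{j-1}$ of the
minimizer. By induction, $y_i-t_i$ is negligible over $K_j$ for $i<j$.
The polynomial $G_j$ has a real Lipschitz constant on the unit cube.
Replacing these $y_i$ with $t_i$ therefore changes $G_j$ by less than
$\eta_j$, and
\[
\mu(\rho_j,2\eta_j)\le m_j\le\mu(\rho_j,0).
\]
Thus $m_j-t_j$ is negligible over $K_{j+1}$.

\paragraph{The later stages}
Keep $(y_i,z_i)$ for $i<j$, use $m_j$ and a witness for it at stage $j$,
and use $(1,0)$ at every later stage. This is a point of $S(e)$.
Comparing it with the minimizer gives
$w^j(y_j-m_j)\le\sum_{i>j}w^i\le2w^{j+1}$. Hence $0\le y_j-m_j\le2w$.
Since $w$ is negligible over $K_1$, the induction is complete.
\end{proof}

\subsection{Correctness of \Unconstrain}

\begin{proposition}\label{prop:unconstrain}
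On a normal form of sign $\sigma$, the polynomial $P_0$ is coercive and
$\sigma\beta>0$ at each of its global minimizers.
\end{proposition}
\begin{proof}
A bound on $C$ bounds $\theta_0,\theta_1,\dots$ in turn, so $C$ and
$P_0$ are coercive. For $v\ge0$ put
\[
H(v)=\min_\theta\big(C(\theta)+v\theta_k^2\big).
\]
Taking $\theta_i=2^{-2^i}$ for $i<k$ and $\theta_k=0$ shows that
$0\le H(v)\le2^{-2^{k+1}}$.

No minimizer in the definition of $H(v)$ has $\theta_k=0$. Indeed, if
$\theta_i=0$ with $i\ge1$, the derivative in $\theta_i$ equals
$-2\theta_{i-1}^2$, so $\theta_{i-1}=0$. We would arrive at
$\theta_0=0$, where the derivative in $\theta_0$ is $-4$. For $v<v'$,
evaluating at a minimizer for $v'$ now gives $H(v)<H(v')$.

Let $u^\star=\min_Zu$, and let $(X,\theta)$ minimize $P_0$. Then
\[
Q(X)+H\big(u(X)^2\big)\le H\big((u^\star)^2\big).
\]
It follows that $Q(X)\le2^{-2^k}$ and $u(X)^2\le(u^\star)^2$. It thus
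suffices to prove $\Psi_\sigma(2^{-2^k})$. By Lemma \ref{lem:small}, it
is enough that $\Psi_\sig(e)$ hold for all small real $e>0$. If it did
not, the coercivity of $Q$ would give a convergent sequence of
counterexamples with $e\to0$. Its limit would be a minimizer of $u$ on
$Z$ with $\sigma\beta\le0$, contrary to Definition \ref{def:normal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}
An optimization machine solves problems 1 to 4 with two calls. For
problem 5, it compares the least and the greatest value of each
coordinate on the set of minimizers. It can also decide emptiness, so
$\mathsf{P}^{\ER}\subseteq\OptR$.

By Lemma \ref{lem:program} and Proposition \ref{prop:compactify}, every
language of $\OptR$ reduces to finding the sign $\sigma$ of a normal
form. This sign is $1$ if and only if
\[
\exists X\in Z\ \ \forall X'\in Z\quad\beta(X)>0\ \wedge\ u(X)\le u(X').
\]
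It is $-1$ if and only if the same sentence holds with $\beta(X)<0$.
Hence $\OptR\subseteq\Sigma_2\R\cap\Pi_2\R$. We now prove hardness.

\paragraph{Problems 1 and 2}
For any $\beta$, the last three squares of $P$ tend to $0$ when
$Y_1=\beta$, $Y_2=0$, $Y_4=1/Y_3$ and $Y_3\to0$. Thus $\inf P=\min P_0$.
These squares vanish together exactly when $Y_3Y_4=1$, $Y_1=0$ and
$\beta=Y_2^2$. So $P$ reaches its infimum if and only if some minimizer
of $P_0$ has $\beta\ge0$. By Proposition \ref{prop:unconstrain}, this
means that $\sigma=1$.

\paragraph{Problem 3}
Write $P=\sum p_i^2$ with $p_i$ quadratic. Minimize a new variable $v_0$
subject to $v_i=p_i$ for $i\ge1$ and $v_0=\sum_{i\ge1}v_i^2$. The
Jacobian matrix in the new variables is triangular with unit diagonal.

\paragraph{Problem 4}
The quartics $P_\pm=P_0+(\beta\mp Y^2)^2$ are coercive. The one with the
sign $\sigma$ has the same minimum as $P_0$, and the other has a greater
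minimum. So $\min P_+<\min P_-$ if and only if $\sigma=1$.

\paragraph{Problem 5}
Add variables $b,Y$ and the equations $b^2=b$ and $(2b-1)\beta=Y^2$. The
resulting compact set $Z'$ projects onto $Z$, and $2b-1=\sigma$ at the
minimizers of $u$. Write $X'$ for all the coordinates of $Z'$, and
consider the objectives $u+\langle e,X'\rangle$.

Their minimum on $Z'$ is a concave function of $e$. It is not
differentiable where there are two minimizers. Such vectors $e$ thus
form a semi-algebraic set of measure zero, which lies in the zero set of
a nonzero real polynomial. When $e$ is a tower, the minimizer is
therefore unique. It is infinitely close to a minimizer of $u$, so it
has $2b-1=\sigma$. By Lemma \ref{lem:small}, both properties persist for
small numbers $e$.

Introduce these numbers and the objective by new variables and quadratic
equations, which determine the new variables uniquely. Finally add a
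variable $Y'$ and the equation $(Y')^2=1-b$. There is one minimizer if
$\sigma=1$, and there are two otherwise. This proves Theorem
\ref{thm:complete}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $A$ have format $(N,L)$, let $x=\min A$ and put
$h=\lceil\sqrt{2+\log N}\,\rceil$. The \emph{level} of
$y\in A\setminus\{x\}$ is $\lfloor\log(y-x)\rfloor$. One level can be
excluded at the cost of one inequality, but there may be exponentially
many levels. We exclude many of them at once by a small configuration
that occurs at $x$.

\subsection{Patterns}
The only \emph{pattern} of depth $0$ is the formula $z\in A$. If $\pi$
and $\pi'$ are patterns of depth $j-1$ and $-L\le\ell\le L+1$ is an
integer, then
\[
[\pi,\pi',\ell](z):\qquad\pi(z)\ \wedge\ \exists w\
\big(\pi'(w)\ \wedge\ 2^\ell\le w-z<2^{\ell+1}\big)
\]
is a pattern of depth $j$. It has $O(2^j)$ conditions. A pattern
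\emph{misses} $\ell$ if no element of $A$ of level $\ell$ satisfies it.

\begin{proposition}\label{prop:miss}
Let $\Lambda$ be a set of at least $3h\,4^{h+1}$ levels. Some pattern of
depth less than $h$ holds at $x$ and misses at least
$|\Lambda|/(12h\,2^h)$ elements of $\Lambda$.
\end{proposition}
\begin{proof}
Put $b=\lfloor|\Lambda|/(3h)\rfloor$. Then $b\ge4^{h+1}$ and
$b\ge|\Lambda|/(6h)$. In one residue class modulo $3$, choose subsets
$\Lambda_1<\dots<\Lambda_h$ of $\Lambda$ with $b$ elements each. We
define random patterns. Let $\pi_0$ be the pattern of depth $0$, and let
$\pi_j=[\pi,\pi',\ell]$, where $\pi$ and $\pi'$ are distributed as
$\pi_{j-1}$, the level $\ell$ is uniform in $\Lambda_j$, and the three
are independent.

\paragraph{A random pattern of depth $h$ is rarely satisfied}
Put $d_0=2^{\min\Lambda_1-2}$ and $d_j=2^{\max\Lambda_j+1}$ for $j\ge1$.
For $\ell\in\Lambda_j$ we have $4d_{j-1}\le2^\ell\le d_j/2$. Call the
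intervals $[id_j,(i+1)d_j)$, $i\in\Z$, the $j$-\emph{cells}. Let $N_j$
be the number of $j$-cells that contain a solution of $\pi_j$. Then
$N_0\le N$.

Fix $\pi$, $\pi'$ and a $j$-cell $I$. Let $\alpha$ count the
$(j-1)$-cells in $I$ that contain a solution of $\pi$. Let $\alpha'$
count the $(j-1)$-cells, in $I$ or in the next $j$-cell, that contain a
solution of $\pi'$. If $z\in I$ satisfies $\pi_j$ with witness $w$, then
$(z,w)$ lies in one of these $\alpha\alpha'$ pairs of cells. On one
pair, $w-z$ varies by less than $2d_{j-1}$. Since the levels differ by
at least $3$, each pair is compatible with at most one
$\ell\in\Lambda_j$. So the probability over $\ell$ that $I$ contains a
solution of $\pi_j$ is at most
\[
\min\Big(1,\frac{\alpha\alpha'}b\Big)\le\sqrt{\frac{\alpha\alpha'}b}
\le\frac{\alpha+\alpha'}{2\sqrt b}.
\]
Sum over $I$, noting that a $(j-1)$-cell is counted at most twice by the
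numbers $\alpha'$, and average over $\pi$ and $\pi'$. We obtain
\[
\mathbb{E}N_j\le\frac3{2\sqrt b}\,\mathbb{E}N_{j-1}
\le2^{-h}\,\mathbb{E}N_{j-1}.
\]
Thus $\mathbb{E}N_h\le2^{-h^2}N\le1/4$. In particular $\pi_h$ holds at
$x$ with probability at most $1/4$.

\paragraph{Conclusion}
Suppose that every pattern of depth less than $h$ that holds at $x$
misses at most $2^{-h-1}b$ elements of $\Lambda$. Let $p_j$ be the
probability that $\pi_j$ fails at $x$. If $\pi$ and $\pi'$ hold at $x$
and $\pi'$ does not miss $\ell$, then $[\pi,\pi',\ell]$ holds at $x$.
Hence $p_j\le2p_{j-1}+2^{-h-1}$. As $p_0=0$, we get $p_h<1/2$, a
contradiction. Finally $2^{-h-1}b\ge|\Lambda|/(12h\,2^h)$.
\end{proof}

\subsection{Proof of assertion (a)}
Start from the set $\Lambda$ of all levels of elements of $A$, which has
fewer than $N$ elements. As long as Proposition \ref{prop:miss} applies,
record the pattern it gives and remove from $\Lambda$ the levels that
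this pattern misses. This stops after $O(h2^h\log N)$ rounds. Let
$\chi_0(z)$ be the conjunction of $z\in A$ and of the recorded patterns.
It has $2^{O(h)}$ conditions and holds at $x$. Its other solutions
occupy fewer than $3h\,4^{h+1}$ levels.

Suppose that $\chi_i$ holds at $x$ and that its greatest solution $y$ is
not $x$. Let $\ell$ be the level of $y$, and put
\[
\chi_{i+1}(z):\qquad\chi_0(z)\ \wedge\ \exists w\
\big(\chi_i(w)\ \wedge\ w-z\ge2^\ell\big).
\]
This holds at $x$, with $w=y$. Every solution satisfies
$z-x\le y-x-2^\ell<2^\ell$. The greatest occupied level therefore
decreases, and it stays among the levels occupied by $\chi_0$. After
fewer than $3h\,4^{h+1}$ steps, only $x$ remains. Each step uses
$\chi_i$ once, and adds one copy of $\chi_0$ and one inequality. The
final formula thus has $2^{O(h)}$ conditions.

\subsection{Comparing two minima}\label{sec:compare}
A constant $2^\ell$ with $|\ell|\le L+2$ is defined by $O(\log(L+2))$
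quadratic equations. Now let $\chi$ be any formula of the kind
considered in (a), and consider the two tests
\begin{equation}\label{eq:tests}
\exists a\in A\ \ \chi(a),\qquad\qquad
\exists a\in A\ \ \exists b\in B\ \ \big(\chi(a)\wedge b\le a\big).
\end{equation}
If the first is true and the second is false, then $\min A<\min B$.
Conversely, if $\min A<\min B$, the formula given by (a) produces these
two answers. The inequality $\min B\le\min A$ is certified in the same
way, exchanging $A$ and $B$ and using a strict inequality in the second
test. In format $(2^n,2^n)$, tests of size $2^{O(\sqrt n)}$ therefore
suffice to compare the minima.

\subsection{Proof of assertion (b)}
One test settles the case $V=\emptyset$. Assume that $V$ is nonempty.
For $\rho,\eta>0$, consider the coercive polynomial of degree $4D$
\[
f_{\rho,\eta}=f+\frac1\eta\Big(\sum_{i=1}^sf_i^2+
\big(\rho^2(X_0^2+\dots+X_n^2)-1\big)^{2D}\Big).
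\]
For small $\rho$, let $\mu(\rho)$ be the minimum of $f$ on
$V\cap\{\|x\|\le1/\rho\}$. We have $\min f_{\rho,\eta}\le\mu(\rho)$, and
$f_{\rho,\eta}\ge f_{\rho,1}$ for $\eta\le1$. So the minimizers stay
bounded as $\eta\to0$, and the penalty vanishes at their limit points.
Hence $\min f_{\rho,\eta}\to\mu(\rho)$.

Given parameters $(\rho,\rho',\gamma,\eta)$, let $A$ and $B$ be the sets
of values of $f_{\rho,\eta}$ and of $f_{\rho',\eta}+\gamma$ at their
real critical points. Their least elements are the minima of these two
polynomials. Suppose first that the parameters form a tower. Then
$\min A-\mu(\rho)$ and $\min B-\mu(\rho')-\gamma$ are negligible over
$\R\langle\rho,\rho',\gamma\rangle$.

If $f^\star$ is reached, then $\mu(\rho)=\mu(\rho')$, so
$\min A<\min B$. If it is not reached, then for each radius every
sufficiently larger radius gives a smaller minimum. By transfer,
$\mu(\rho)-\mu(\rho')$ is a positive element of
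$\R\langle\rho,\rho'\rangle$, so $\min A>\min B$. Both inequalities are
$\exists\forall$ formulas in the parameters. By Lemma \ref{lem:small} we
may replace the tower with small numbers, and then $f^\star$ is reached
if and only if $\min A<\min B$.

A polynomial is constant on each connected component of its critical
set. By (F3), $A$ and $B$ have at most $N=(8D)^{n+1}$ elements.
Membership in each of them has an existential definition of size
$\tau^{O(1)}$. Apply Lemma \ref{lem:small} to the formula which says
that, in each set, the elements are bounded by $1/e$ and are at least
$e$ apart. This shows that both sets have format $(N,2^{\tau^{O(1)}})$.

The certificate is the formula $\chi$ of Section \ref{sec:compare}. To
check it, substitute the definitions of $A$ and $B$ in \eqref{eq:tests}
and apply (F1). This proves Theorem \ref{thm:upper}.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

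Fix $k\ge2$ and put $m=2^{k-1}$. We build a tree with $2^{O(k^2)}$
leaves in which any $m$ leaves can be moved off the leftmost leaf
without changing their shape. We then map the leaves to integers in such
a way that no formula of size $m$ detects these moves.

The heavy-child argument below is the one used for universal trees in
parity games \cite{JL17,CDFJLP19}. Here the moves must preserve the
differences between the labels of siblings, and not only their order.
For this reason, nodes of lower rank are given more children.

\subsection{The tree}
The tree has depth $m$. Its edges carry integer labels, and its nodes
have a \emph{rank} in $\{0,\dots,k\}$. The root has rank $k$. The edges
leaving an internal node of rank $i$ carry the labels
\[
\{0,1\}\ \text{ if }i=k,\qquad
\{-2^{k-i},\dots,2^{k-i}\}\ \text{ if }0<i<k,\qquad
\{0\}\ \text{ if }i=0.
\]
The label $0$ keeps the rank, and any other label lowers it by one. We
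identify each node with its sequence of labels, and we write
$\mathcal{L}\subset\{-m,\dots,m\}^m$ for the set of leaves. A leaf has
at most $k$ nonzero labels, so
$|\mathcal{L}|\le(1+2m^2)^k=2^{O(k^2)}$. The first nonzero label of a
leaf is $1$, so $\mathbf0$ is the least leaf in dictionary order.

For $T\subset\mathcal{L}$, a map $\psi:T\to\mathcal{L}$ is a
\emph{shift} if, for each $\ell$, the difference $\psi(p)_\ell-p_\ell$
depends only on $p_1,\dots,p_{\ell-1}$.

\begin{lemma}\label{lem:shift}
Every set $T$ of at most $m$ leaves has a shift whose image does not
contain $\mathbf0$.
\end{lemma}
\begin{proof}
We first prove the following claim. Let $\nu$ and $\nu'$ be nodes of the
same depth, with ranks $i\ge i'$. Then any nonempty set $T'$ of at most
$2^{i'}$ leaves below $\nu$ has a shift into the leaves below $\nu'$.

We use induction on the height of $\nu$. The claim is clear at height
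$0$. It is also clear if $i=i'$, since the two subtrees then carry the
same labels. Assume that $i>i'$. Let $a$ label a child of $\nu$ with the
most leaves of $T'$. Send each child of $\nu$ that has a leaf of $T'$,
with label $b$, to the child of $\nu'$ with label $b-a$. This child
exists. Indeed, the label $0$ is always present, and if $b\ne a$ then
$|T'|\ge2$, so $0<i'<k$ and $|b-a|\le2\cdot2^{k-i}\le2^{k-i'}$.

All the children of $\nu$ have rank at least $i'$. The child $a$ has at
most $2^{i'}$ leaves of $T'$ and goes to a node of rank $i'$. Each other
child has at most $2^{i'-1}$ of them and goes to a node of rank $i'-1$.
The induction hypothesis applies to each child, which proves the claim.

If $\mathbf0\notin T$, take the identity. Otherwise $T$ has at most
$m-1$ other leaves, so there is $\ell\in\{1,\dots,m\}$ such that no leaf
of $T$ has its first nonzero label in position $\ell$. The leaves of $T$
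below $0^{\ell-1}$ then all lie below $0^\ell$. The node $0^{\ell-1}1$
has rank $k-1$ and $m=2^{k-1}$, so the claim shifts these leaves below
$0^{\ell-1}1$. Leave the other leaves of $T$ fixed.
\end{proof}

\subsection{Standard monomials}
Order the exponents $U\in\N^m$ by their last differing entry. This is a
well-order compatible with addition. In it, the variable $X_\ell$
exceeds every monomial in $X_1,\dots,X_{\ell-1}$. Let
$U_1<\dots<U_K$ be the exponents with $\prod_\ell(U(\ell)+1)\le m$. They
have at most $\log m$ nonzero entries and total degree less than $m$.
Hence $K=2^{O(k^2)}$, and $|p^{U_i}|\le m^m$ for all $p\in\mathcal{L}$.

Let $T$ be a set of $r\le m$ leaves, and let $e_U\in\Q^T$ be the
function $p\mapsto p^U$. Call $U$ \emph{standard} for $T$ if $e_U$ is
not in the span of the $e_{U'}$ with $U'<U$. The next lemma is a
quantitative form of the known link between lexicographic standard
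monomials and the prefix tree of a finite set \cite{CM95,FRR06}.

\begin{lemma}\label{lem:standard}
The standard exponents are $U_{i_1}<\dots<U_{i_r}$ for some indices
$i_j\le K$, and the functions $e_{U_{i_j}}$ form a basis of $\Q^T$. For
every shift $\psi$ of $T$ and every $i\le K$,
\[
\big(\psi(p)^{U_i}\big)_{p\in T}=\sum_{j\,:\,i_j\le i}c_{ij}\,e_{U_{i_j}},
\]
where $|c_{ij}|\le m!\,m^{m^2}$, and $c_{ij}=1$ if $i=i_j$.
\end{lemma}
\begin{proof}
By induction on the well-order, each $e_U$ is a combination of the
$e_{U'}$ with $U'\le U$ standard. The standard functions are linearly
independent, and they span $\Q^T$ by interpolation. A multiple of a
non-standard monomial is non-standard. So the
$\prod_\ell(U(\ell)+1)$ divisors of a standard monomial are standard,
and this product is at most $r$.

By interpolation, $\psi(p)_\ell$ agrees on $T$ with $p_\ell$ plus a
polynomial in $p_1,\dots,p_{\ell-1}$. Thus $\psi(p)^U$ agrees on $T$
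with $p^U$ plus a combination of smaller monomials. This gives the
stated expansion. All the vectors involved have integer entries of
absolute value at most $m^m$, so Cramer's rule bounds the $c_{ij}$.
\end{proof}

\subsection{From leaves to integers}
Let $W$ be a positive integer, to be chosen below, and put
$\Theta=4KW\,m!\,m^{m^2}$. Draw $\xi_1,\dots,\xi_K$ independently and
uniformly in $\{1,\dots,W\}$. For a leaf $p$, set
\[
v(p)=\sum_{i=1}^K\xi_i\,\Theta^{K-i}\,p^{U_i}.
\]

The map $v$ is strictly increasing for the dictionary order. To see
this, let $p$ and $p'$ first differ in position $\ell$, with
$p_\ell<p'_\ell$. The monomial $X_\ell$ has exponent $U_i$ for some
$i$, and smaller monomials take equal values at $p$ and $p'$. In
$v(p')-v(p)$, the term of index $i$ is at least $\Theta^{K-i}$. The
later terms sum to at most $2KWm^m\Theta^{K-i-1}<\Theta^{K-i}$ in
absolute value.

\begin{proposition}\label{prop:generic}
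Let $S\subset\R^m$ be a set whose intersection with any line has at most
$\Delta$ boundary points in that line. Let
$(p^{(1)},\dots,p^{(m)})\in\mathcal{L}^m$, and let $\psi$ be a shift of
the set $T$ of these leaves. The probability that $S$ contains exactly
one of the points $(v(p^{(t)}))_{t\le m}$ and
$(v(\psi(p^{(t)})))_{t\le m}$ is at most $2m\Delta/W$.
\end{proposition}
\begin{proof}
With the notation of Lemma \ref{lem:standard}, define an injective
linear map $E:\R^r\to\R^m$ by
\[
E(\alpha)=\Big(\sum_{j=1}^r\alpha_j\,\Theta^{K-i_j}\,
e_{U_{i_j}}\big(p^{(t)}\big)\Big)_{t\le m}.
\]
It depends neither on $\psi$ nor on the $\xi_i$. Let
$\alpha=(\xi_{i_1},\dots,\xi_{i_r})$. By Lemma \ref{lem:standard},
\[
\big(v(\psi(p^{(t)}))\big)_{t\le m}=E(\alpha+\delta),\qquad
\delta_j=\sum_{i>i_j}c_{ij}\,\xi_i\,\Theta^{i_j-i},\qquad
|\delta_j|\le\frac14.
\]
We pass from $\alpha+\delta$ to $\alpha$ one coordinate at a time,
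through the points
\[
\alpha^{(j)}=(\alpha_1,\dots,\alpha_j,\
\alpha_{j+1}+\delta_{j+1},\dots,\alpha_r+\delta_r),\qquad0\le j\le r.
\]
The points $\alpha^{(j-1)}$ and $\alpha^{(j)}$ differ only in their
$j$-th coordinate. Their other coordinates do not depend on $\xi_{i_j}$,
because $\delta_{j'}$ involves only the $\xi_i$ with $i>i_{j'}$.

Fix all the $\xi_i$ other than $\xi_{i_j}$. Both points then lie on a
fixed line, parametrized by the $j$-th coordinate. If exactly one of
them is in $E^{-1}(S)$, the integer $\xi_{i_j}$ is within $1/4$ of one
of at most $\Delta$ fixed numbers. This has probability at most
$\Delta/W$. Hence $S$ distinguishes $E(\alpha+\delta)$ from $E(\alpha)$
with probability at most $m\Delta/W$. The identity of $T$ is also a
shift, and it leads to the same point $E(\alpha)$. Adding the two
probabilities gives the result.
\end{proof}

\subsection{End of the proof}
There are fewer than $2^{m+1}$ tests of size at most $m$. After adding
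unused variables, the formula $\varphi$ of each one defines a set
$S\subset\R^m$. By (F1), the intersection of $S$ with a line is a
projection of an intersection of real quadrics in $m^{O(1)}$ variables.
By (F3) it has at most $\Delta=2^{m^{O(1)}}$ boundary points.

For each $m$-tuple of leaves, fix a shift given by Lemma
\ref{lem:shift}. Take
\[
W=2^{m+3}\,|\mathcal{L}|^m\,m\,\Delta=2^{m^{O(1)}}.
\]
By Proposition \ref{prop:generic} and a union bound, we can choose the
$\xi_i$ so that none of the sets $S$ distinguishes the values of a tuple
from the values of its shift. Put $A=v(\mathcal{L})$. Then
$\min A=v(\mathbf0)$ and $A'=v(\mathcal{L}\setminus\{\mathbf0\})$.

If a test of size at most $m$ holds on $(A,A)$, shifting its witnesses
shows that it holds on $(A',A')$. A true test stays true when the sets
are enlarged. So the four pairs $(A',A')$, $(A,A')$, $(A',A)$ and
$(A,A)$ satisfy the same tests of size at most $m$.

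Finally, $A$ has $2^{O(k^2)}$ elements, which are integers of bit size
$O(K\log\Theta)=2^{O(k^2)}$. Thus $A$ has format $(2^n,2^n)$ whenever
$n\ge Ck^2$, for an absolute constant $C$. For large $n$, take
$k=\lfloor\sqrt{n/C}\rfloor$. Then $m=2^{k-1}\ge2^{c\sqrt n}$ with
$c=1/(2\sqrt C)$, which proves Theorem \ref{thm:lower}.

\end{document}
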